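# The Memory Needed to Count Distinct Values in Power Law Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A query optimizer that scans a column to count its distinct values is limited by memory. In the worst case, an exact count of $D$ values takes $\Omega(D)$ bits and a $(1+\epsilon)$-approximation takes $\Omega(1/\epsilon^2)$ bits. Motwani and Vassilvitskii showed that a power law assumption defeats the worst-case bounds for sampling. We determine what the same assumption does for a scan. Let the $n$ rows be independent, and let $t$ be the expected number of copies of the rarest value. For every Zipf exponent, exact counting takes memory $\tilde\Theta(D/t)$. For data within any fixed factor of a Zipf law, approximate counting takes memory $\min(\epsilon^{-2},D)/t$, up to a factor $D^{o(1)}$. For exactly uniform data the answer is $\tilde\Theta(\min(\epsilon^{-2},n)/(t+t^2))$, so repetition helps quadratically. This last result settles, up to logarithmic factors, the average-case problem studied by Woodruff, whose lower bound covered constant $t$. Our lower bounds hold for arbitrary one-pass algorithms, even when a tiny fraction of the table determines the answer.

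## 1 Introduction

Query planning depends on the number of distinct values in a column. It can be estimated from a sample, where the cost is the number of rows read, or from a scan, where the cost is memory.

Both methods face strong worst-case barriers. Charikar et al. [8] showed that an accurate sampling estimator must read most of the table. A scan needs linear memory for an exact answer [1] and $\Omega(1/\epsilon^2)$ bits for ratio error $1+\epsilon$ [12, 20]. The latter bound persists when the rows are randomly ordered [6].

Motwani and Vassilvitskii [15] avoided the first barrier by assuming that the rows are drawn from a Zipfian distribution on $D$ values. They find $D$ exactly from $O(\log D/p_D)$ rows, where $p_D$ is the smallest probability. Their cost therefore stays fixed when a table grows by repeating its values. Their algorithm, however, keeps every distinct value that it sees.

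Woodruff [21] asked whether random data also avoids the second barrier, and studied the uniform case. He gave an algorithm whose memory is about $D/(n\epsilon^2)$, up to logarithmic factors. He also proved that $\Omega(1/\epsilon^2)$ bits remain necessary when $n$ and $D$ are both of order $1/\epsilon^2$. Later work treats memory and sample size for related statistics of independent samples [9, 10], and distinct counting when few values repeat [11]. To our knowledge, no matching bounds were known for the tables that motivate [15], in which every value repeats many times.

The usual proofs do not reach such tables. They divide the rows between two players and appeal to the Gap-Hamming problem [7, 12]. Once every value repeats more than logarithmically often, either half of a random table contains all the values, and the players have nothing to communicate.

**1.1 Our Results** Let $t=np_D$ be the expected multiplicity of the rarest value. For $t\ge C\log D$ we prove the following upper and lower bounds on the memory of a one-pass estimator. Additive logarithmic terms are omitted.

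| Data | Answer | Memory | Tight up to |
|---|---|---|---|
| Zipfian, any skew | exact | $D/t$ | logarithms (Theorem 4.1) |
| Within a fixed factor of Zipfian, any skew | ratio $1+\epsilon$ | $\min(\epsilon^{-2},D)/t$ | $D^{o(1)}$ (Theorem 5.1) |
| Uniform | ratio $1+\epsilon$ | $\min(\epsilon^{-2},n)/(t+t^2)$ | logarithms (Theorem 6.1) |

The third line also holds for short tables, down to $n=C\sqrt D/\epsilon$.

On nearly Zipfian data, then, $t$ copies of the rarest value are worth a factor $t$ in memory and no more. On exactly uniform data they are worth a factor $t^2$, which improves on the algorithm of [21]. With polylogarithmic memory and $\epsilon\ge D^{-1/2}$, uniform data requires about $D/\epsilon$ rows. If the probabilities may vary by one percent, it requires about $D/\epsilon^2$ rows.

The algorithms are simple, and the lower bound for exact counting follows a known pattern [5, 19]. The main work is in the two lower bounds for approximation. As in the Fisher information method for distributed estimation [3], we bound how quickly an algorithm's output can change along a path of input distributions. The difficulty is that all parts of the table share the same hidden set of values.

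Sections 2 and 3 give the model, the basic tools and our goals. Section 4 treats exact counting, Section 5 treats nearly Zipfian data, and Section 6 treats uniform data.

## 2 Preliminaries

The Zipfian distribution $Z_{D,\theta}$ gives rank $i\le D$ a probability proportional to $i^{-\theta}$. Let $p_D$ be its smallest probability, and put $t=np_D$. The table has $n$ independent rows from an unknown distribution on $\{1,\dots,U\}$, where $U\ge 2D$. We write $D^*$ for the size of its support.

DEFINITION 2.1. *For $b\ge1$, the class $\mathcal Z^b_\theta(D)$ consists of the distributions with $D/2\le D^*\le 2D$ whose values can be ranked so that every probability is within a factor $b$ of the corresponding probability in $Z_{D^*,\theta}$.*

Thus $b=1$ means exactly Zipfian, and $b=1$, $\theta=0$ means uniform.

An *estimator* reads the rows once and keeps $m$ bits between rows. It has *ratio error* $1+\epsilon$ on a class if, for each distribution in the class, its output satisfies $\max(\hat D/D^*,D^*/\hat D)\le 1+\epsilon$ with probability at least $2/3$. In lower bounds it has unlimited computation, free random bits and knowledge of the row number. A *word* is $O(\log(nU))$ bits.

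Throughout, $D$ is sufficiently large. The letters $c,C$ denote positive constants that may depend on $\theta$, $b$ and the parameter $\eta$ of Section 5. Information is measured in nats.

**Poisson tables.** In the lower bounds, each value $x$ arrives as an independent Poisson process of rate $\lambda_x$ during the time interval $[0,4t]$. There will be at least $n$ arrivals with probability $1-o(1)$. We give the first $n$ to the estimator. They are independent draws with probabilities proportional to $\lambda_x$.

We add to the state a row counter that stops at $8n$. Inside lower bound proofs, $m$ includes these $O(\log n)$ bits. A *test* is a function $\phi$ of the final state with values in $[0,1]$. Its *advantage* is the difference of its expectations under two hypotheses. By averaging, we fix the estimator's random bits without reducing the advantage. When time is cut into blocks, $M_j$ is the state after block $j$, and $\Pi$ is the sequence of these states.

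We use two standard facts.

LEMMA 2.1. *Let $M$ be a random function of independent variables $\xi_x$. Then $\sum_x I(\xi_x;M)\le H(M)$. Moreover:*

*(a) If the $\xi_x$ are bits, then $\sum_x E\,(\Pr[\xi_x=0\mid M]-\Pr[\xi_x=0])^2\le H(M)/2$.*

*(b) Suppose $\xi_x$ is uniform on at most $2^d$ outcomes. Let $\mu$ be the law of $M$, and let $\mu'$ be its law when $\xi_x$ is given another distribution on those outcomes. Then $\chi^2(\mu'\|\mu)\le 2\cdot4^d I(\xi_x;M)$.*

*Proof.* The first statement follows from the chain rule and independence. Pinsker's inequality then gives (a). For (b), write $d\mu'/d\mu-1=\sum_a w(a)(\Pr[\xi_x=a\mid M]-\Pr[\xi_x=a])$, where the density $w$ is at most $2^d$, and apply Pinsker's inequality again. ∎

LEMMA 2.2. *Let $Q\ll P$ be laws of a finite sequence of observations, with likelihood ratio $R_j=r_1\cdots r_j$ after $j$ steps. Put $\sigma=\sum_jE_P(r_j-1)^2$. Then, for every event $A$,*
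$$E_P\min\{1,\max_j(R_j-1)^2\}\le16\sigma,\qquad Q(A)\le 2P(A)+8\sigma,\qquad d_{TV}(P,Q)\le4\sqrt\sigma .$$

*Proof.* Let $\tau$ be the first step at which $R_j\ge2$, or the last step if there is none. Orthogonality of martingale increments gives $E_P(R_\tau-1)^2\le4\sigma$. Doob's inequality yields the first bound. Since $R\le2(R-1)^2$ for $R\ge2$, the $Q$-probability of reaching 2 is at most $8\sigma$. This yields the second bound. The third follows from the first, because $d_{TV}(P,Q)=E_P(1-R_{\rm final})_+$. ∎

## 3 Estimators

We ask three things of an estimator.

**One Pass:** It reads each row once.

**Accuracy:** Its guarantee holds for every distribution in the class, however the values are labeled.

**Benefit from Repetition:** Its memory falls as quickly as possible when $t$ grows.

The benchmark is the worst-case bound.

THEOREM 3.1. ([1, 12, 13, 20]) *For $\epsilon\ge U^{-1/2}$, ratio error $1+\epsilon$ on arbitrary tables takes $\Theta(\epsilon^{-2}+\log U)$ bits.*

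Definition 2.1 tells the estimator the answer to within a factor of two. This only strengthens our lower bounds. When $t\ge C\log D$, the hint can be computed by running the algorithm of Theorem 3.1, with constant $\epsilon$, on the first half of the table. In that range every value occurs with high probability, so $D^*$ is also the number of distinct values in the table itself.

## 4 Exact Algorithm

Every probability in $\mathcal Z^b_\theta(D)$ is at least $cp_D$. Put $\ell=\lceil \ln(200D)/(cp_D)\rceil$, and divide the first half of the table into $J=\lfloor n/2\ell\rfloor$ windows of $\ell$ rows. If $t\ge C\log D$, then $J=\Omega(t/\log D)$. We use each window as one pass of the limited-storage sorting method of Munro and Paterson [16].

**Algorithm 1** Enumerate, given an order on values and a buffer size $k$

> Set *count* $=0$ and *cursor* $=-\infty$
> **for** each of the $J$ windows **do**
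> &emsp;Collect the $k$ smallest distinct values above *cursor*, or all of them if there are fewer
> &emsp;Add their number to *count*, and move *cursor* to the largest, if any
> **end for**
> Output *count* and *cursor*

**4.1 Analysis** The algorithm uses $O(k)$ words.

LEMMA 4.1. *With probability at least $0.99$, count equals $\min(D^*,kJ)$ and cursor is the value in that position of the ordered support.*

*Proof.* By induction, it suffices that the $i$-th smallest value appear in window $\lceil i/k\rceil$ for every $i\le\min(D^*,kJ)$. This fails with probability at most $2De^{-cp_D\ell}\le 0.01$. ∎

THEOREM 4.1. *Fix $\theta\ge0$ and let $t\ge1$. Every estimator that is exact on $\mathcal Z^1_\theta(D)$ has $m+\log n=\Omega(D/t)$. If $t\ge C\log D$, then $O(1+D\log D/t)$ words suffice.*

*Proof.* For the upper bound, take $k=\lceil 3D/J\rceil$.

For the lower bound we hide one missing value, as in [5, 19]. Under $H_0$, value $i\le D$ has rate $\lambda_i=(D/i)^\theta$. For $D/2<x\le D$, let $H'_x$ be $H_0$ with value $x$ deleted. Let $H_x$ delete $x$ and also give each $i>x$ the rate $\lambda_{i-1}$. Then $H_x$ is a relabeling of $Z_{D-1,\theta}$. The test "$\hat D=D$" therefore has advantage at least $1/4$ between $H_0$ and $H_x$, on average over $x$.

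The divergence of the whole table under $H_x$ from that under $H'_x$ is at most
$$4t\sum_{i>x}(\lambda_{i-1}-\lambda_i)^2/\lambda_i\le Ct/D .$$

Cut time into $T=\lceil4t\rceil$ equal blocks. The likelihood ratio of $M_j$ given $M_{j-1}$, for $H'_x$ against $H_0$, is
$$r_{xj}=\frac{\Pr[x\text{ is absent from block }j\mid M_{j-1},M_j]}{\Pr[x\text{ is absent from block }j]}.$$
The denominator is at least $\exp(-2^\theta)$, so Lemma 2.1(a) gives $\sum_{x,j}E(r_{xj}-1)^2\le CmT$. By Lemma 2.2, Jensen's inequality and Pinsker's inequality, the average advantage is at most $C\sqrt{mT/D}+C\sqrt{t/D}$. Hence $m\ge cD/t$. ∎

## 5 Approximate Algorithm

Real columns follow a power law only approximately, so we now allow any fixed $b>1$.

**5.1 Nearly Zipfian Distributions** We use Algorithm 1 to compute the $K$-th minimum hash value of Bar-Yossef et al. [2]. Choose a prime $P$ between $U$ and $2U$, and a pairwise independent hash into $\{1/P,\dots,P/P\}$. Order the values by hash, breaking ties by label. Take the smallest $k$ for which $K=kJ\ge\min(C/\epsilon^2,3D)$. If *count* is less than $K$, output it. Otherwise output $K$ divided by the hash of *cursor*.

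For $y\le1$, the number of support values with hash at most $y$ has mean $D^*y\pm1$ and variance at most its mean. Chebyshev's inequality at $y=(1+\epsilon)^{\pm1}K/D^*$, together with Lemma 4.1, gives ratio error $1+\epsilon$. (If the larger $y$ exceeds 1, that side holds trivially.)

**5.2 Analysis** We show that this memory is nearly optimal. The hard distributions have matching moments, as in sampling lower bounds [18, 22]. Matching moments is not enough here, because an estimator can learn the frequency of any value that it chooses to follow. We will *flag* each value just before the estimator learns much about it. We then show that unflagged values contribute almost nothing, that few values are flagged, and that their contributions are nearly uncorrelated.

Fix $0<\eta\le1$. Assume for now that $1\le t\le D$ and $D^{-1/2}\le\epsilon\le D^{-\eta/2}$. Put $L=\lceil D^{\eta/6}\rceil$ and $d=\lceil18/\eta\rceil$, so that $L^d\ge D^3$.

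**The hard tables.** Let $g>0$ be a small constant. Let $\mathcal U$ consist of $0$ and $4d^2+1$ equally spaced points from $(1-g)/2$ to $1/2$. Lagrange extrapolation to 0 gives weights $\Delta(u)$, with $\Delta(0)=-1$, such that
$$\sum_{u\in\mathcal U}\Delta(u)f(u)=0\quad\text{for every polynomial $f$ of degree at most }4d^2.\tag{5.1}$$
Let $\pi_0$ put mass $1/2$ at 0 and spread the rest equally. Set $\pi_v=\pi_0+v\Delta$. For $0\le v\le c$, every mass of $\pi_v$ is bounded below by a constant.

Let $B=\lceil gD\rceil$. The *head* values $i\le D-B$ have rates $(D/i)^\theta$. Each of $2B$ *tail* values $x$ has rate $2u_x$, where the $u_x$ are independent draws from $\pi_v$. For small $g$, the resulting distribution always lies in $\mathcal Z^b_\theta(D)$. Its support size is $D-B+\mathrm{Bin}(2B,1/2+v)$. An estimator with ratio error $1+\epsilon$ therefore gives a test $\phi$ with advantage $1/4$ between $v=0$ and $v=C\epsilon$.

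We generate the tail rows by thinning. Each tail value $x$ has *candidate* arrivals at rate 4. A candidate is *live* with probability $u_x$, and a live candidate is *kept* with probability $1/2$.

Cut time into $T=\lceil4tL\rceil$ equal blocks. The probability that some value has more than $d$ candidates in some block is at most $2BT(4/L)^{d+1}=o(1)$. The candidates and the head rows are independent of $u$. We may therefore fix them so that this does not happen and the advantage is at least $1/5$.

Fix $v$, and put $s_x=\Delta(u_x)/\pi_v(u_x)$. Then $|s_x|\le C$ and
$$\frac{d}{dv}E\phi=E\Big[\phi\sum_xs_x\Big].\tag{5.2}$$

**Experiments on one value.** Fix a tail value $y$ and all the other parameters $u_{-y}$. Write $P_u,E_u$ for probability and expectation when $u_y=u$, and $P_*,E_*$ when $u_y=1/2$.

An *experiment on $y$* is a finite sequence of observations. Given the past, each observation is a random function of at most $d$ fresh Bernoulli($u_y$) bits, and depends on $u_y$ in no other way. Its *strength* is
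$$\max_{u\in\mathcal U}\chi^2\big(P_u(\cdot\mid\text{past})\,\|\,P_*(\cdot\mid\text{past})\big).$$
The strength is known before the observation is made. Halt the experiment just before the total strength would exceed $\rho=2L^{-1/2}$. A statistic with values in $[0,1]$ is *early* if it is a function of the halted record.

LEMMA 5.1. *If $F$ is early, then*

*(a) $\big|\sum_u\Delta(u)E_uF\big|\le CD^{-3}$;*

*(b) $E_uF\le L\,E_*F+CD^{-3}$ for every $u\in\mathcal U$.*

*Proof.* The likelihood ratio of the halted record is $R=\prod_i(1+g_i(u))$. Each $g_i$ is a polynomial in $u$ of degree at most $d$, and $|g_i|\le2^d$. Under $P_*$ the $g_i$ are martingale differences whose conditional variances sum to at most $\rho$. Hence, for every complex $w$,
$$E_*\Big|\prod_i(1+wg_i)\Big|^2\le e^{|w|^2\rho}.$$
Write this product as $\sum_lw^le_l(u)$. Averaging over the circle $|w|=\rho^{-1/2}$ gives $E_*e_l^2\le e\rho^l$.

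The degree of $e_l$ is at most $ld$, so (5.1) removes the terms with $l\le4d$ from $\sum_u\Delta(u)E_*[FR]$. The remaining terms contribute at most $C\rho^{2d}\le CD^{-3}$. This proves (a).

Since $g_i$ is bounded, $E_*[(1+g_i)^{d+1}\mid\text{past}]\le1+CE_*[g_i^2\mid\text{past}]$. Thus $E_*R^{d+1}\le C$. Part (b) follows from $FR\le LF+R^{d+1}/L^d$. ∎

**Flags.** Fix a block $j$ and the state $M_{j-1}$. Let $V$ be the set of live candidates in the block, and let $V_{-x}$ be the part of $V$ not belonging to $x$. Let $\xi_x$ record which candidates of $x$ are kept.

Define $i_x(V_{-x})\in[0,1]$ to be $I(\xi_x;M_j)/d$, computed when the live set consists of $V_{-x}$ and *all* the candidates of $x$. Put
$$q_{xj}=E[\,i_x(V_{-x})\mid M_{j-1},u_{-x}\,].$$
This is a function of $M_{j-1}$ and $u_{-x}$ only.

LEMMA 5.2. *We have $\sum_{x:\,u_x=1/2}q_{xj}\le Cm$. As an observation in an experiment on $x$, the state $M_j$ has strength at most $Cq_{xj}$.*

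*Proof.* Given $V$, the $\xi_x$ are independent. By Lemma 2.1, the sum of $i_x(V_{-x})$ over the values $x$ with all candidates live is at most $m$. If $u_x=1/2$, all candidates of $x$ are live with probability at least $2^{-d}$, independently of $V_{-x}$. This proves the first claim.

For the second, fix $V_{-x}$. Let $\mu_u$ be the law of $M_j$ when $u_x=u$, and let $\mu$ be its law when all candidates of $x$ are live. Lemma 2.1(b) gives $\chi^2(\mu_u\|\mu)\le Ci_x$ for every $u$. Also $\mu_{1/2}\ge2^{-d}\mu$. Therefore
$$\chi^2(\mu_u\|\mu_{1/2})\le2^{d+1}\big(\chi^2(\mu_u\|\mu)+\chi^2(\mu_{1/2}\|\mu)\big)\le Ci_x .$$
Now average over $V_{-x}$, using joint convexity of $\chi^2$. ∎

Before block $j$, go through the tail values in a fixed order, and toss $L$ coins for each $x$, each with heads probability $q_{xj}$. Value $x$ is *flagged* at its first head, and no further coins are tossed for it. Let $a_x$ indicate that $x$ is ever flagged. The coins exist only in the analysis and do not affect the estimator.

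A coin of $x$ can be implemented by drawing a fresh copy $V'$ of the live set and showing heads with probability $i_x(V'_{-x})$. It is therefore a valid observation in an experiment on any $y$. In an experiment on $x$ itself, it has strength zero.

Say that $x$ *escapes* if, for some $j$, it is unflagged after the coins of block $j$ although the strengths of $M_1,\dots,M_j$ for $x$ sum to more than $L^{-1/2}$. By Lemma 5.2, given $u$ and $\Pi$, this has probability at most $\exp(-c\sqrt L)\le D^{-3}$.

LEMMA 5.3. *For each $x$, $|E[\phi\,s_x(1-a_x)]|\le CD^{-3}$. Moreover, $\sum_xEa_x\le CL^2mT$.*

*Proof.* Fix $u_{-x}$, and consider the experiment on $x$ that observes the states and the coins of $x$. After multiplication by the indicator that $x$ does not escape, both $\phi(1-a_x)$ and $a_x$ are early. Lemma 5.1(a) gives the first claim.

Lemma 5.1(b) gives $E_ua_x\le L^2\sum_jE_*q_{xj}+CD^{-3}$. Average over $u_{-x}$ and sum over $x$. Since $\pi_v(1/2)\ge c$, Lemma 5.2 gives the second claim. ∎

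Bounding $\sum_xa_xs_x$ by the number of flags would give a lower bound of order $1/\epsilon$ only. We need the square root of that number. The point of the next lemma is that the coins of one value have little entropy, so they can be informative about only a few other values.

LEMMA 5.4. $E\big(\sum_xa_xs_x\big)^2\le CL^5mt$.

*Proof.* Let $A_{xy}$ be the event that $x$ and $y$ are both flagged, $x$ first. The left side is at most
$$C\sum_xEa_x+2\sum_{x\ne y}\big|E[s_xs_y1_{A_{xy}}]\big|.$$

Fix $x\neq y$ and $u_{-y}$. Consider the experiment on $y$ that observes the states, the coins of $y$ and the coins of $x$. Let $\Theta_{xy}$ be the total strength of the coins of $x$. Define two indicators.

- $F_1$ indicates that $A_{xy}$ holds, $y$ does not escape, and $\Theta_{xy}\le L^{-1/2}$.
- $F_2$ indicates that, at some moment when $y$ has neither been flagged nor escaped, the next observation is a coin of $x$ that would take the accumulated strength of those coins above $L^{-1/2}$.

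Both are early, and $0\le1_{A_{xy}}-F_1\le F_2+1\{y\text{ escapes}\}$. By Markov's inequality, $E_*F_2\le L^{1/2}E_*\Theta_{xy}$. Apply Lemma 5.1(a) to $F_1$ and Lemma 5.1(b) to $F_2$, and then average over $u_{-y}$. This gives
$$\big|E[s_xs_y1_{A_{xy}}]\big|\le CD^{-3}+CL^{3/2}E\big[\Theta_{xy}1\{u_y=1/2\}\big].$$

Consider one coin of $x$ with heads probability $q$. By Lemma 2.1(b), its strengths summed over all $y$ with $u_y=1/2$ are at most a constant times its entropy. That entropy is at most $Cq\ln D+D^{-4}$. There are at most $LT\le D^3$ coins of $x$, and the expected sum of $q$ over those actually tossed is $Ea_x$. Thus
$$\sum_{y\ne x}E\big[\Theta_{xy}1\{u_y=1/2\}\big]\le C\ln D\cdot Ea_x+C/D .$$
Sum over $x$ and use Lemma 5.3. The total is at most $CL^{7/2}mT\ln D\le CL^5mt$. ∎

These lemmas give our main result for power laws.

THEOREM 5.1. *Fix $\theta\ge0$, $b>1$ and $\eta>0$. Let $D$ be sufficiently large, $t\ge1$ and $0<\epsilon<1$. Every estimator with ratio error $1+\epsilon$ on $\mathcal Z^b_\theta(D)$ satisfies*
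$$m+\log n\ \ge\ D^{-\eta}\,\frac{\min(\epsilon^{-2},D)}{t}.$$
*If $t\ge C\log D$, then $O(1+\min(\epsilon^{-2},D)\log D/t)$ words suffice.*

*Proof.* Section 5.1 gives the upper bound. For the lower bound we may take $\eta\le1$. The bound is trivial if $t>D$ or $\epsilon>D^{-\eta/2}$, and the case $\epsilon<D^{-1/2}$ follows from the case $\epsilon=D^{-1/2}$.

In the remaining range, (5.2), Lemmas 5.3 and 5.4, and the Cauchy–Schwarz inequality give $|\frac d{dv}E\phi|\le C\sqrt{L^5mt}$. Integrating over $0\le v\le C\epsilon$ yields $1/5\le C\epsilon\sqrt{L^5mt}$. Since $L^5=o(D^\eta)$, the theorem follows. ∎

## 6 Uniform Distributions

The preceding proof needs several different frequencies. When all frequencies are equal, a better algorithm exists. Here $t=n/D$.

**6.1 Counting and Weighing** Suppose $t\ge C\log D$. Run Algorithm 1 in the natural order, with the smallest $k$ for which $K=kJ\ge\min(C/(\epsilon^2t),3D)$. If *count* is less than $K$, output it. Otherwise exactly $K$ values lie at or below *cursor*, and their total probability is $K/D^*$. With one counter, find the fraction of the second half of the table that lies at or below *cursor*. Output $K$ divided by this fraction.

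The counter is binomial with mean $\Omega(tK)$, so Chebyshev's inequality gives ratio error $1+\epsilon$. Repetition has helped twice: once in counting the $K$ values, and once in weighing them. The memory is $O(1+\min(\epsilon^{-2},n)\log D/t^2)$ words.

For shorter tables with $n\ge C\sqrt D/\epsilon$, we use the classical collision count. Divide the rows into groups of $k=\Theta(1+1/(\epsilon^2t))$ rows, with $2\le k\le n$, and count the equal pairs within each group. The indicators are pairwise independent with mean $1/D^*$, and their sum has mean $\Omega(tk)$. The number of pairs divided by this sum has ratio error $1+\epsilon$, and the memory is $O(k)$ words.

**6.2 Analysis** Take $2D$ possible values. Value $x$ is present ($z_x=1$) independently with probability $p=e^v/2$, and each present value has rate $e^{-v}$. Here $0\le v\le0.1$. Let $S$ be the set of present values.

With probability at least $0.99$, the set $S$ has between $D/2$ and $2D$ elements and the number of rows is $4t|S|e^{-v}(1\pm C/\sqrt n)$. Dividing the row counter by $4t\hat D$ then estimates $e^{-v}$. So for small $\epsilon$, an estimator with ratio error $1+\epsilon$ gives a test $\phi$ with advantage $1/4$ between
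$$v=0\quad\text{and}\quad v=C(\epsilon+n^{-1/2}).\tag{6.1}$$

Fix $v$, and rescale time so that present values have rate 1. The horizon becomes $\tau=4te^{-v}$. Cut it into $T=\lceil\tau\rceil$ blocks of length $h\le1$. Let $N_{xj}$ count the arrivals of $x$ in block $j$. Put $Y_{xj}=1\{N_{xj}>0\}$, $\gamma=1-e^{-h}$ and $\zeta_x=(z_x-p)/(1-p)$.

The derivative of the log-likelihood in $v$ is $\sum_x\big(\zeta_x-z_x\sum_j(N_{xj}-h)\big)$. Therefore
$$\frac d{dv}E\phi=E[\phi X_1]-E[\phi X_2],\tag{6.2}$$
where
$$X_1=\sum_x\Big(\zeta_x+z_x\sum_j\big(e^h(1-Y_{xj})-1\big)\Big),\qquad X_2=\sum_{x,j}z_x\big(e^h(1-Y_{xj})-1+N_{xj}-h\big).$$
The term $X_2$ concerns repetitions within a block, and $X_1$ concerns repetitions across blocks.

LEMMA 6.1. $|E[\phi X_2]|\le C\sqrt{mt}$.

*Proof.* Condition on $z$, and let $N_x(u)$ be the arrival process of $x$. For a time $u$ in a block that starts at $u_0$, put
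$$k_x(u)=1-e^{u-u_0}1\{x\text{ does not arrive in }[u_0,u)\}.$$
Direct integration gives $X_2=\sum_{x\in S}\int k_x\,(dN_x-du)$.

Let $M(u)$ be the state just before time $u$. The state is a Markov process, so $\phi-E\phi=\sum_{x\in S}\int g_x\,(dN_x-du)$. Here $g_x(u)$ is the change in the conditional expectation of $\phi$ caused by an arrival of $x$. It depends only on $u$ and $M(u)$. The isometry for Poisson integrals gives $E\int\sum_xg_x^2\,du=\operatorname{Var}\phi\le1$, and also
$$E[\phi X_2]=E\int\sum_{x\in S}g_x\,E[k_x\mid M(u)]\,du .$$
By Lemma 2.1(a), $\sum_xE\big(E[k_x\mid M(u)]^2\big)\le Cm$ for each $u$. The Cauchy–Schwarz inequality finishes the proof. ∎

To bound $X_1$, we must control the dependence that one state creates between two values. The next lemma is a form of the pinning argument [14, 17]: revealing a random amount of side information makes this dependence small on average. We need the total over all pairs to be $O(m)$, whatever the size of $S$.

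For $s\ge0$, put $\alpha=\gamma+(1-\gamma)e^{-s}$ and $\kappa=\kappa_s=\gamma/\alpha$. A Bernoulli($\gamma$) bit can be written as $\omega\xi$, where $\omega$ and $\xi$ are independent bits with means $\alpha$ and $\kappa$. For $s\le1$ we have $1-\kappa\ge1/6$.

LEMMA 6.2. *Let $Y_x=\omega_x\xi_x$, $x\in S$, be independent bits of this form. Let $M$ be a random function of $Y$ with at most $2^m$ outcomes, each of positive probability for every $Y$. Define*
$$r_x=\frac{\Pr[\xi_x=0\mid M,\omega]}{1-\kappa},\qquad r_{xy}=\frac{\Pr[\xi_x=\xi_y=0\mid M,\omega]}{(1-\kappa)^2}.$$
*Then $\int_0^1\sum_{x\ne y}E\big(\sqrt{r_{xy}}-\sqrt{r_xr_y}\big)^2\,ds\le Cm$.*

*Proof.* Regard $Y$ as a set. Start with $V_0=S$, and delete each element outside $Y$ at rate 1. Then $(Y,V_s)$ has the same law as $(Y,\{x:\omega_x=1\})$.

Let $P,Q$ be any two positive laws of $(M,Y)$. For $y\in V_s$, put $\nu^P_y=P[y\notin Y\mid M,V_s]$, and define $\nu^Q_y$ likewise. Let $\psi(a)=a\ln a-a+1\ge(\sqrt a-1)^2$. We claim that
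$$\frac d{ds}KL(P_{M,V_s}\|Q_{M,V_s})=E_P\sum_{y\in V_s}\nu_y^Q\,\psi(\nu_y^P/\nu_y^Q).\tag{6.3}$$

To see this, write $P[M,V_s=V]=(1-e^{-s})^{|S\setminus V|}G_V$, where $G_V=\sum_{Y\subseteq V}P[M,Y]e^{-s|V\setminus Y|}$. Then $\nu^P_y=e^{-s}G_{V\setminus y}/G_V$ and $\partial_s\ln G_V=-\sum_{y\in V}\nu^P_y$. The log-likelihood ratio therefore drifts at rate $\sum_y(\nu_y^Q-\nu_y^P)$. It jumps by $\ln(\nu_y^P/\nu_y^Q)$ when $y$ is deleted, which under $P$ happens at rate $\nu^P_y$. This proves (6.3).

Let $P^{x,a}$ be the law of $(M,Y\setminus x)$ when $x$ belongs to $Y$ with probability $a$. Let $K_x(s,a)$ be the divergence of $P^{x,0}$ from $P^{x,a}$ on $(M,V_s\setminus x)$. By (6.3), it is nondecreasing in $s$. It is also nondecreasing in $a$, since it is convex, nonnegative and zero at $a=0$. As $\kappa_s$ increases with $s$, the function $F_x(s)=K_x(s,\kappa_s)$ is nondecreasing. Note that $F_x(s)=E[\psi(r_x)\mid x\in V_s]$.

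Apply (6.3) to the true law of $(M,Y)$ and the product of its two marginals. Since $\alpha(1-\kappa)=(1-\gamma)e^{-s}$, we get
$$\frac d{ds}I(M;V_s)=(1-\gamma)e^{-s}\sum_xF_x(s).$$
Integrating over $s\ge1$ and using $I(M;V_s)\le m$ gives $\sum_xF_x(1)\le e^2m$.

Next apply (6.3) to $P^{x,0}$ and $P^{x,\kappa}$. Their likelihood ratio is $r_x$, and the two deletion rates are $(1-\kappa)r_{xy}/r_x$ and $(1-\kappa)r_y$. Hence
$$F_x'(s)\ge\partial_sK_x(s,\kappa)=(1-\kappa)\,E\Big[\sum_{y\in V_s\setminus x}r_xr_y\,\psi\Big(\frac{r_{xy}}{r_xr_y}\Big)\ \Big|\ x\in V_s\Big].$$
If $x$ or $y$ is outside $V_s$, then $r_{xy}=r_xr_y$. So for $s\le1$, the right side is at least $\frac16\sum_{y\ne x}E(\sqrt{r_{xy}}-\sqrt{r_xr_y})^2$. Integrate over $[0,1]$ and sum over $x$. ∎

LEMMA 6.3. $|E[\phi X_1]|\le Ct\sqrt m$.

*Proof.* Given all the $Y_{xj}$, the table is independent of $z$. Suppose first that $T=1$. The term of $X_1$ for $x$ vanishes when $Y_{x1}=1$ and has mean zero. So $E[X_1\mid Y]=0$ and $E[\phi X_1]=0$.

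Now let $T\ge2$, so that $T\le8t$. The state $M_j$ is a random function of $M_{j-1}$ and $(Y_{xj})_x$. We prove the bound for all such sequences of $m$-bit states. By continuity, we may assume that every transition probability is positive. The plan is to replace $X_1$ by a sum that has the same correlation with $\phi$ and a small second moment.

*Step 1: the replacement.* Write $Y_{xj}=z_x\omega_{xj}\xi_{xj}$, with a parameter $s\in[0,1]$ to be chosen in Step 4. Let $\ell_j(z)=\Pr[M_j\mid M_{j-1},z,\omega]$, and put
$$r_{xj}=\frac{\ell_j(z_x=0,\,z_{-x})}{\ell_j(z_x=1,\,z_{-x})},\qquad R_{xj}=\prod_{i\le j}r_{xi}.$$
When $z_x=1$, we have $r_{xj}=\Pr[\xi_{xj}=0\mid\Pi,z,\omega]/(1-\kappa)\le6$. In that case the $r_{xj}-1$ are martingale differences, given $z$ and $\omega$.

Let $\chi$ equal 1 on $[0,1]$, equal 0 on $[2,\infty)$, and be linear in between. Define
$$\chi_x=\chi\big(\max_j|\ln R_{xj}|\big),\qquad \beta_x=\chi_xR_{xT}.$$
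As a function of the path $(\ln R_{xj})_j$, the quantity $\beta_x$ is bounded and Lipschitz in the maximum norm, with absolute constants. Put
$$G_x=\beta_x\Big(z_x-\frac p{1-p}\cdot\frac{1-z_x}{R_{xT}}\Big),\qquad W_x=z_x\sum_j(r_{xj}-1),\qquad \Lambda_x=\zeta_x-G_x+W_x .$$

Bayes' rule gives $E[G_x\mid\Pi,\omega,z_{-x}]=0$. When $z_x=1$, weighting by $e^h(1-Y_{xj})$ and weighting by $r_{xj}$ have the same effect on the law of $\Pi$: both delete $x$ from block $j$. Therefore
$$E[\phi X_1]=E\Big[\phi\sum_x\Lambda_x\Big].$$
It remains to show that $E(\sum_x\Lambda_x)^2\le CmT^2$.

*Step 2: diagonal terms.* Lemma 2.1(a) gives the first bound below. The other two follow from it by Lemma 2.2, applied to the laws of $\Pi$ with $z_x=1$ and with $z_x=0$:
$$\sum_{x,j}Ez_x(r_{xj}-1)^2\le CmT,\qquad \sum_xEz_x(\beta_x-1)^2\le CmT,\qquad \sum_x\Pr[\chi_x<1]\le CmT.\tag{6.4}$$
Now $\zeta_x-G_x$ equals $1-\beta_x$ when $z_x=1$, and equals $-\frac p{1-p}(1-\chi_x)$ otherwise. Hence $\sum_xE\Lambda_x^2\le CmT$.

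*Step 3: cross terms.* Fix $x\ne y$, and write $E^{11}[\,\cdot\,]=E[z_xz_y\,\cdot\,]$. In this step, unprimed quantities are evaluated at $z_x=z_y=1$. A prime on a quantity of $x$ means that it is evaluated at $z_y=0$, and symmetrically for $y$. Define
$$r_{xyj}=\frac{\ell_j(z_x=z_y=0)}{\ell_j(z_x=z_y=1)},\qquad c_j=r_{xyj}-r_{xj}r_{yj},$$
$$f_j=\ln\frac{r_{xyj}}{r_{xj}r_{yj}},\qquad \delta_j=\sqrt{r_{xyj}}-\sqrt{r_{xj}r_{yj}} .$$
Put $A=\exp\sum_jf_j$. Note that $r'_{xj}=r_{xj}e^{f_j}$.

The variable $\zeta_x$ is uncorrelated with $\zeta_y$, $G_y$ and $W_y$. For the other products, sum over the four settings of $(z_x,z_y)$ and change measure to $z_x=z_y=1$. Using the fact that $r_{xj}$, $r_{yj}$ and $r_{xyj}$ have conditional mean 1, we obtain
$$EW_xW_y=-E^{11}\sum_jc_j,\qquad EG_xW_y=-E^{11}\sum_j\frac{\beta_xc_j}{r_{xj}},\qquad EG_xG_y=E^{11}\Gamma,$$
where
$$\Gamma=\beta_x\beta_y-\beta_x\beta_y'-\beta_x'\beta_y+\frac{\beta_x'\beta_y'}A=(\beta_x-\beta'_x)(\beta_y-\beta_y')+\Big(\frac1A-1\Big)\beta_x'\beta_y' .$$
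The last formula is a discrete Bochner identity of the kind used in [4]. Set
$$w_{xj}=\frac{\beta_x}{r_{xj}}-1,\qquad \mathcal E=\Gamma+\beta_x\beta_y\sum_j(e^{f_j}-1).$$
Since $e^{f_j}-1=c_j/(r_{xj}r_{yj})$, the three expectations combine to give
$$E\Lambda_x\Lambda_y=-E^{11}\sum_jc_jw_{xj}w_{yj}+E^{11}\mathcal E.\tag{6.5}$$

We claim that
$$E^{11}\mathcal E\le CT\sum_jE^{11}\delta_j^2.\tag{6.6}$$
Let $F=\sum_j|f_j|$ and $\bar f_j=\min(1,|f_j|)$. We use the elementary bound
$$\bar f_j\cdot\max\big(\sqrt{r_{xj}r_{yj}},\sqrt{r_{xyj}}\big)\le3|\delta_j|.\tag{6.7}$$

Suppose $F\le1$. The Lipschitz property gives $|\beta_x-\beta_x'|\le CF$, and likewise for $y$. Also $A^{-1}-1+\sum_j(e^{f_j}-1)=O(F^2)$. The second form of $\Gamma$ then gives $|\mathcal E|\le CF^2$. If $\mathcal E\ne0$, then one of $\beta_x,\beta_x'$ and one of $\beta_y,\beta'_y$ is nonzero, so all $r_{xj},r_{yj}\ge e^{-6}$. By (6.7), $|\mathcal E|\le C(\sum_j|\delta_j|)^2\le CT\sum_j\delta_j^2$.

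Suppose $F>1$, so that $\sum_j\bar f_j\ge1$. The first form of $\Gamma$ gives
$$\mathcal E\le\beta_x\beta_y\Big(1+\sum_j|e^{f_j}-1|\Big)+\frac{\beta_x'\beta_y'}A .$$
If the first term is nonzero, then all $r_{xj},r_{yj}\ge e^{-4}$, while $r_{xyj}\le36$. So $|e^{f_j}-1|\le C|\delta_j|$, and (6.7) gives $\sum_j|\delta_j|\ge c$. The first term is therefore at most $CT\sum_j\delta_j^2$.

The second term equals $\chi'_x\chi_y'Q_T$, where $Q_j=\prod_{i\le j}r_{xyi}$ is a martingale. Let $B_j$ be the event that $\sum_{i<j}|f_i|\le1$ and $R'_{x,j-1},R'_{y,j-1}\le e^2$. If $F>1$ and $\chi_x'\chi_y'\ne0$, then $\sum_j1_{B_j}\bar f_j\ge1$. Hence
$$\chi'_x\chi'_y1\{F>1\}\le T\sum_j1_{B_j}\bar f_j^{\,2}.$$
On $B_j$ we have $Q_{j-1}=R'_{x,j-1}R'_{y,j-1}\exp(-\sum_{i<j}f_i)\le e^5$. The martingale property and (6.7) now give
$$E^{11}\big[Q_T1_{B_j}\bar f_j^{\,2}\big]=E^{11}\big[Q_{j-1}r_{xyj}1_{B_j}\bar f_j^{\,2}\big]\le CE^{11}\delta_j^2 .$$
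This proves (6.6).

*Step 4: summing over pairs.* Fix $j$, $\Pi$, $z$ and $\omega$. For distinct $x,y\in S$, the number $c_j$ is the conditional covariance of $\xi_{xj}$ and $\xi_{yj}$, divided by $(1-\kappa)^2$. A covariance matrix is positive semidefinite, so
$$-\sum_{x\ne y\in S}c_jw_{xj}w_{yj}\le9\sum_{x\in S}w_{xj}^2 .$$
Either $\beta_x=0$ or $r_{xj}\ge e^{-4}$. In both cases $|w_{xj}|\le C(|\beta_x-1|+|r_{xj}-1|)$. By (6.4), the first terms of (6.5) sum to at most $CmT^2$.

Finally, apply Lemma 6.2 to each block, conditionally on $z$ and $M_{j-1}$. The law of these variables does not depend on $s$. So for some $s\in[0,1]$,
$$\sum_j\sum_{x\ne y}E^{11}\delta_j^2\le CmT .$$
With this choice, (6.6) shows that the second terms of (6.5) also sum to at most $CmT^2$. ∎

We can now state the complete tradeoff for uniform data.

THEOREM 6.1. *There are absolute constants $\epsilon_0,C>0$ for which the following holds. Let $0<\epsilon\le\epsilon_0$ and $n\ge C\min(\sqrt D/\epsilon,\,D\log D)$, and put*
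$$\Phi=\frac{\min(\epsilon^{-2},\,n)}{t+t^2},\qquad t=\frac nD .$$
*Every estimator with ratio error $1+\epsilon$ on the uniform class $\mathcal Z^1_0(D)$ has $m+\log n=\Omega(\Phi)$. There is such an estimator that uses $O(1+\Phi\log^2D)$ words.*

*Proof.* Equation (6.2) and Lemmas 6.1 and 6.3 give $|\frac d{dv}E\phi|\le C\sqrt{m(t+t^2)}$. Integrating between the two points of (6.1) yields
$$1/4\le C(\epsilon+n^{-1/2})\sqrt{m(t+t^2)},$$
which is the lower bound.

For $t\ge C\log D$, use the first algorithm of Section 6.1. Otherwise use the collision count. In that case $\epsilon^{-2}\le nt$, so $1/(\epsilon^2t)\le(1+t)^2\Phi=O(\Phi\log^2D)$. ∎

**6.3 Discussion** The theorems show that a table which grows by repeating its values needs less memory to count, and they give the rate at which the memory falls. The quadratic rate of Theorem 6.1 depends on equal frequencies. Theorem 5.1 shows that any fixed relative uncertainty in the frequencies reduces it to the linear rate.

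Two questions remain open. First, the loss $D^{-\eta}$ makes Theorem 5.1 informative only when $\min(\epsilon^{-2},D)/t$ is at least a fixed power of $D$. We do not know whether the loss can be made polylogarithmic. Second, for exactly Zipfian data with $\theta>0$, we have determined the memory for exact counting but not for approximation. There the most frequent values carry additional information about $D$.

## References

[1] Alon, N., Matias, Y., and Szegedy, M. The space complexity of approximating the frequency moments. In *STOC*, 1996.

[2] Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D., and Trevisan, L. Counting distinct elements in a data stream. In *RANDOM*, 2002.

[3] Barnes, L.P., Han, Y., and Özgür, A. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research* 21 (2020).

[4] Boudou, A.-S., Caputo, P., Dai Pra, P., and Posta, G. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *Journal of Functional Analysis* 232 (2006).

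[5] Braverman, M., Garg, A., Ma, T., Nguyen, H.L., and Woodruff, D.P. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

[6] Chakrabarti, A., Cormode, G., and McGregor, A. Robust lower bounds for communication and stream computation. In *STOC*, 2008.

[7] Chakrabarti, A., and Regev, O. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing* 41 (2012).

[8] Charikar, M., Chaudhuri, S., Motwani, R., and Narasayya, V. Towards estimation error guarantees for distinct values. In *PODS*, 2000.

[9] Crouch, M., McGregor, A., Valiant, G., and Woodruff, D.P. Stochastic streams: sample complexity vs. space complexity. In *ESA*, 2016.

[10] Diakonikolas, I., Gouleakis, T., Kane, D.M., and Rao, S. Communication and memory efficient testing of discrete distributions. In *COLT*, 2019.

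[11] Diakonikolas, I., Kane, D.M., Lee, J.C.H., Pittas, T., Woodruff, D.P., and Zhou, S. On fine-grained distinct element estimation. arXiv:2506.22608, 2025.

[12] Indyk, P., and Woodruff, D.P. Tight lower bounds for the distinct elements problem. In *FOCS*, 2003.

[13] Kane, D.M., Nelson, J., and Woodruff, D.P. An optimal algorithm for the distinct elements problem. In *PODS*, 2010.

[14] Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19 (2008).

[15] Motwani, R., and Vassilvitskii, S. Distinct values estimators for power law distributions. In *ANALCO*, 2006.

[16] Munro, J.I., and Paterson, M.S. Selection and sorting with limited storage. *Theoretical Computer Science* 12 (1980).

[17] Raghavendra, P., and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[18] Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing* 39 (2009).

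[19] Shamir, O. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS*, 2014.

[20] Woodruff, D.P. Optimal space lower bounds for all frequency moments. In *SODA*, 2004.

[21] Woodruff, D.P. The average-case complexity of counting distinct elements. In *ICDT*, 2009.

[22] Wu, Y., and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47 (2019).
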